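# Sleep-Set Reductions Are Polynomially Optimal for Forward Proofs with a Fixed Number of Threads

Claude

*Autonomous unpublished manuscript*

## Abstract

It is undecidable whether a given proof covers some commutativity reduction of a concurrent program. Verifiers therefore search a smaller class, the *sleep-set reductions*. We bound what this restriction costs for *forward proofs*, which propagate strongest postconditions, or their counterparts in an abstract domain that respects commutativity. Commutativity may be static, or it may depend on counters shared by pairs of threads, such as the lengths of point-to-point channels.

For $n$ threads, if an arbitrary reduction has a forward proof with $k$ states, then some sleep-set reduction has a proof with at most $(nk+1)^{c(n)}$ assertions. For fixed $n$ and static or channel commutativity, we find such a reduction and its proof in time polynomial in the program and the optimal $k$, counting operations on states as single steps. One-way commutativity is allowed, but states may then need an extra component, which for static relations can enlarge $k$ by a factor exponential in the program size.

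The gap in the number of states can be of order $k^{n-1}$, and no simulation of this kind exists for unrestricted linear-arithmetic proofs. We also show that a conjecture of Farzan and Vandikas on existential boundedness holds for point-to-point channel commutativity and fails as originally stated.

## 1 Introduction

A *reduction* keeps some interleavings of a concurrent program and discards the others. It is justified when every discarded interleaving can be turned into a kept one by swapping commuting statements. Lipton's reductions [12] let a thread run without interruption, while synchronous reductions [9] deliver messages as early as possible. The choice can determine whether a small proof exists.

Farzan and Vandikas [7] proposed to leave this choice to the verifier. Ideally the verifier would search all reductions, but it is undecidable whether a given proof covers one of them [6]. They therefore introduced a decidable class, the *C-reductions*, built from sleep sets and contextual commutativity. They observed that the class is incomplete and does not contain all of Lipton's reductions, and they assessed the loss experimentally. How large can the loss be? Can a verifier compete with the best reduction of all, when it cannot even recognize that reduction?

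There is reason to expect a large loss. A sleep-set reduction ranks the possible next statements after each prefix, before it sees the rest of the trace. An arbitrary reduction chooses each representative with the whole trace in view, and it need not be regular or even computable.

We show that for a fixed number of threads the loss is polynomial, under two conditions. First, the competing proof is a *forward proof*: its assertions are obtained by propagation along the reduction, in a domain that respects commutativity. Explicit-state exploration and symbolic execution with strongest postconditions both produce such proofs. Second, contexts are given by pairwise counters. This covers static relations and point-to-point channels.

Our contributions are the following.

- Under these conditions, a forward proof with $k$ states for any reduction yields a proof with at most $(nk+1)^{c(n)}$ assertions for a sleep-set reduction, where $c(n)=n^{O(n)}$ (Section 4). Section 3.4 defines states, including the extra component that one-way commutativity may need.
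- We derive consequences for reduced state spaces and Lipton's reductions. We prove the existential boundedness conjecture of [7] for channel relations and refute its unrestricted form (Section 5).
- For fixed $n$ and static or channel relations, we give a refinement algorithm that constructs a C-reduction and its proof. It uses polynomially many steps and state operations in the size of the program and of the best forward proof (Section 6).
- We show that the degree of the bound on states must be at least $n-1$, and that forward proofs cannot be replaced by arbitrary linear-arithmetic proofs (Section 7).

## 2 Motivating Examples

Our first example is a variant of one in [7]. Here `C` is an unknown positive constant, and each loop iteration is one statement.

```
{ y = 0 ∧ u = v ≥ 0 }
   while (u > 0) { y += C; u-- }                    // inc
|| while (v > 0) { await y ≥ C; y -= C; v-- }       // dec
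{ y = 0 }
```

After $j$ increments, the strongest postcondition implies $y=jC$. The full program therefore has infinitely many strongest postconditions. However, `inc` may always move left over `dec`, and `dec` may move left over `inc` when an earlier increment is unmatched. So we can restrict attention to traces in which the two alternate. The sequence `inc dec` maps the precondition back to itself, and forward propagation along this reduction produces a finite proof.

The second example shows the advantage of hindsight. There are $n$ threads and $n-1$ empty cells. Each thread picks a cell, waits until it is empty, and writes one of $m$ values into it. No run completes, because two threads pick the same cell. A reduction can move those two statements to the front, and it then visits only $O(n^2m)$ states. A sleep-set reduction does not know which threads will collide, and needs on the order of $m^{n-1}$ states (Theorem 7.1). This is polynomial for fixed $n$. The question is whether such losses can compound over a long execution.

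Our construction shows that they need not. Suppose a scheduler has executed a word $h$. Whatever follows, the competing reduction contains a reordering of the complete trace. That reordering executes some part $e$ of $h$ and then a statement $a$ outside $h$. The scheduler can take $a$ next. Since $ea$ leads to one of the competitor's $k$ states, the scheduler can also replace $ea$ in its memory by a canonical word for that state.

Each such replacement may leave a new fragment on the threads that lag behind, so fragments can pile up. We can avoid this by leaving some threads untouched. But then the replacement depends on their contents, and dependencies can pile up instead. Section 4 gives a rule that keeps both under control.

## 3 Background

### 3.1 Programs and Proofs

The finite set $\Sigma$ of statements is partitioned into threads $\Sigma_1,\dots,\Sigma_n$, with $n\ge2$. We write $\pi_j(x)$ for the projection of a word $x$ on thread $j$, and $\pi_F(x)$ for its projection on a set $F$ of threads.

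A *program* is a nonempty language $P\subseteq\Sigma^*$ of *traces*, given by a deterministic control automaton. The automaton may be infinite unless we say otherwise. Each statement $a$ denotes a relation $[\![a]\!]$ on valuations. The precondition and the negated postcondition are assume statements of thread 1, and $P$ is *safe* if all its traces are infeasible.

Let $\Pi$ be a finite set of assertions containing $\mathit{true}$ and $\mathit{false}$. It *derives* $\varphi$ after $x$ if a chain of valid Hoare triples over $\Pi$ leads from $\mathit{true}$ along $x$ to $\varphi$. The language $\mathcal L(\Pi)$ consists of the words after which $\Pi$ derives $\mathit{false}$.

### 3.2 Reductions

A *contextual semi-independence relation* $I$ assigns an irreflexive relation $I(x)$ on $\Sigma$ to every word $x$. Let $\sqsubseteq$ be the least preorder with $xaby\sqsubseteq xbay$ whenever $(a,b)\in I(x)$. Write $u\sim v$ if $u\sqsubseteq v\sqsubseteq u$. A word $u$ is *maximal* if $u\sqsubseteq v$ implies $u\sim v$.

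We always assume that $P$ is upwards closed under $\sqsubseteq$. A *reduction* is any $R\subseteq P$ such that every trace of $P$, feasible or not, lies below a trace of $R$.

A statement $a$ is *free in $t$ after $x$* if $t=vat'$ and $(b,a)\in I(x\tau)$ for every prefix $\tau b$ of $v$. An *exploration order* $O$ assigns a linear order on $\Sigma$ to every word. The *sleep-set reduction* $P{\downarrow}_{I,O}$ removes a trace $xbt$ whenever some $a$ that $O(x)$ explores before $b$ is free in $bt$ after $x$.

Following [7], let $\mathrm{indep}_{a,b}$ be a statement with semantics $[\![ab]\!]\setminus[\![ba]\!]$, and put
$$\mathrm{sound}(I)=\{x\cdot\mathrm{indep}_{a,b}\mid (a,b)\in I(x)\}.$$
A *C-reduction* is a set $P{\downarrow}_{I,O}\cup\mathrm{sound}(I)$, for any $O$ and any $I$ under which $P$ is upwards closed. We use two results of [7]. If $\mathcal L(\Pi)$ contains a C-reduction, then $P$ is safe. Whether it contains one is decidable when $P$ is regular and Hoare triples over $\Pi$ are decidable.

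### 3.3 Counter Contexts

**Definition 3.1.** $I$ is a *counter relation* if it relates only statements of different threads and the following holds. For each pair of threads $\{i,j\}$ there is a morphism $d_{ij}:\Sigma^*\to\mathbb Z^m$ that vanishes outside $\Sigma_i\cup\Sigma_j$. For $a\in\Sigma_i$ and $b\in\Sigma_j$, whether $(a,b)\in I(x)$ depends on $x$ only through $d_{ij}(x)$. We write $d(x)$ for the tuple of all these values.

Static relations between different threads are the case $m=0$. Our main contextual instance is a *channel relation*. Each channel $c$ has a set $S_c$ of sends in one thread and a set $R_c$ of receives in another. A statement operates on at most one channel. Let $d_c(x)$ be the number of sends minus the number of receives on $c$ in $x$. Then
$$I(x)=I_0\ \cup\bigcup_{c\,:\,d_c(x)\ge1}S_c\times R_c .$$
Here $I_0$ is a static relation between different threads that contains each $R_c\times S_c$ and is disjoint from each $S_c\times R_c$. It is *sound*: $[\![ab]\!]\subseteq[\![ba]\!]$ for $(a,b)\in I_0$. A sound static relation is thus a channel relation with no channels.

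For a channel relation,
$$a\text{ is free in }t\text{ after }x\iff t=vat'\text{ with }(b,a)\in I(x)\text{ for all }b\text{ in }v.\tag{1}$$
Indeed, if $a$ receives on $c$, then $v$ contains no receive on $c$. The first send on $c$ in $v$ meets the count $d_c(x)$, and later sends meet larger counts.

We identify an *occurrence* in a word by its thread and its index within that thread. Let $f$ and $g$ be occurrences in threads $i\ne j$. Their *context* is the value of $d_{ij}$ on the statements of thread $i$ before $f$ together with those of thread $j$ before $g$. We say that $g$ *may overtake* $f$ if $I$ contains the pair (statement of $f$, statement of $g$) in this context. Two occurrences are *independent* if each may overtake the other, and *dependent* otherwise.

The next lemma is standard for static relations [3].

**Lemma 3.2.** *For a counter relation, $u\sqsubseteq v$ iff $u$ and $v$ have the same thread projections and $g$ may overtake $f$ whenever $f$ precedes $g$ in $u$ and follows it in $v$. Hence $u\sim v$ iff they have the same projections and order all dependent pairs alike.*

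*Proof.* When $f$ and $g$ are adjacent, the value of $d_{ij}$ on the preceding prefix is their context. A pair whose order changes must be swapped in that direction at some point, so the condition is necessary.

Conversely, take the first position where $u$ and $v$ differ, and move the occurrence that $v$ has there leftwards in $u$. Each swap undoes an inversion, so it is permitted. Repeat until the words agree. ∎

It follows that $\sqsubseteq$ and $\sim$ are preserved when both words are restricted to an initial segment of each thread. In particular, prefixes of maximal words are maximal.

A *cut* of $h$ is a word $e$ with $h\sim ew$ for some $w$. By Lemma 3.2 we may take $w=h\setminus e$, the word obtained by deleting the occurrences of $e$ from $h$. A cut is determined up to $\sim$ by its number of occurrences in each thread.

### 3.4 Forward Proofs

**Definition 3.3.** A *commuting domain* is a set $\mathcal A$ of assertions, containing $\mathit{true}$ and $\mathit{false}$, with a function $\mathrm{post}:\mathcal A\times\Sigma\to\mathcal A$. Write $\mathrm{post}(x)$ for the result of iterating it along $x$ from $\mathit{true}$. We require that:

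1. $\mathrm{post}$ is monotone in the assertion, and $\mathrm{post}(\mathit{false},a)=\mathit{false}$;
2. every triple $\{\varphi\}\,a\,\{\mathrm{post}(\varphi,a)\}$ is valid;
3. $\mathrm{post}(xab)\subseteq\mathrm{post}(xba)$ whenever $xab$ is a prefix of a trace and $(a,b)\in I(x)$.

Strongest postconditions form a commuting domain whenever the swaps allowed by $I$ are semantically sound.

A word $x$ is *live* if it is a prefix of a trace and $\mathrm{post}(x)\ne\mathit{false}$. The *state* of a live word is
$$\mathrm{st}(x)=(\text{control location after }x,\ \mathrm{post}(x),\ d(x),\ \mu(x)),$$
and all other words have state $\bot$. Here $\mu(x)$ is the state of a *monitor*, a deterministic automaton that accepts a live word iff it is maximal. We require equivalent live words to have the same control location and monitor state. The minimal control automaton meets this requirement.

If every live word is maximal, the monitor is trivial. This holds when $I$ is symmetric. It also holds for a channel relation if the only one-way pairs of $I_0$ lie in the sets $R_c\times S_c$ and the domain refutes receiving from an empty channel. In both cases every swap in a live word can be undone.

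Any static relation has a monitor with $2^{O(|\Sigma|^2)}$ states. A word is non-maximal iff it is equivalent to one with a factor $ab$, where $(a,b)\in I\setminus I^{-1}$. For each $a$ seen so far, the monitor stores the set of statements that occur strictly above the last $a$ in the order generated by dependence. It rejects permanently on reading such a $b$ if $b$ is independent of that entire set.

The definitions give three properties.

- **(S1)** If $\mathrm{st}(x)=\mathrm{st}(y)$, then $\mathrm{st}(xz)=\mathrm{st}(yz)$ for all $z$.
- **(S2)** If $x$ is live and $x\sqsubseteq y$, then $y$ is live, $\mathrm{post}(x)\subseteq\mathrm{post}(y)$, $d(x)=d(y)$, and $x^{-1}P\subseteq y^{-1}P$. If $x\sim y$, their states are equal.
- **(S3)** If $\mathrm{st}(x)=\mathrm{st}(y)\neq\bot$ and $x$ is maximal, then so is $y$.

The *states of a reduction* are the states of the live prefixes of its traces. A reduction has a *forward proof* if it has finitely many states and $\mathrm{post}(v)=\mathit{false}$ for each of its traces $v$. For a static symmetric relation, a state is just a control location paired with an assertion.

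## 4 Polynomially Optimal Reductions

**Theorem 4.1.** *Let $I$ be a counter relation on $n$ threads, let $P$ be upwards closed, and fix a commuting domain. Suppose some reduction $R$ of $P$ has $k<\infty$ states. Then there is an exploration order $O$ such that the following hold, with $c(n)=n^{O(n)}$ depending only on $n$.*

*(a) If $R$ has a forward proof, then $P{\downarrow}_{I,O}\subseteq\mathcal L(\Pi)$ for some $\Pi\subseteq\mathcal A$ of size at most $(nk+1)^{c(n)}$.*

*(b) If every live word is maximal, then $P{\downarrow}_{I,O}$ has at most $(nk+1)^{c(n)}$ states.*

The construction has two parameters, an integer $k\ge1$ and a finite set $G$ of states other than $\bot$. For the theorem, $G$ will be the set of states of $R$. In Section 6 it will be discovered by refinement.

### 4.1 Layered Histories

A *$G$-path* is a word all of whose prefixes have their states in $G$. For a state $s$, a set $F$ of threads and a word $z$, define
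$$\mathrm{rec}(s,F,z)=\text{the length-lexicographically least $G$-path $y$ with }\mathrm{st}(y)=s\text{ and }\pi_F(y)\sim z,$$
if one exists. It depends on $z$ only up to $\sim$. Put
$$B_\ell=(nk+1)^{n-\ell}\quad(0\le\ell\le n),\qquad L=B_0 .$$

A *history* is a word whose occurrences carry *levels* in $\{1,\dots,n\}$, obtained from the empty word by the steps below. An *exit* of $h$ for $a\in\Sigma_i$ is a cut $e$ of $h$ such that:

- $e$ contains all occurrences of thread $i$ in $h$;
- $ha\sqsubseteq ea\,(h\setminus e)$;
- $ea$ is maximal.

**Definition 4.2 (step).** Let $ha$ be live, let $e$ be an exit for $a\in\Sigma_i$, and put $w=h\setminus e$.

1. For each thread $j$, let $r_j$ be the level of its first occurrence in $w$, or $0$ if it has none.
2. Let $\ell$ be the least element of $\{1,\dots,n\}$ that differs from every $r_j$. It exists because $r_i=0$.
3. Put $F=\{j\mid r_j>\ell\}$ and $y=\mathrm{rec}(\mathrm{st}(ea),F,\pi_F(e))$.
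4. The step *succeeds* if $y$ exists and $|y|\le kB_\ell$. Its result is $h'=yw$.

We call $\ell$ the *level* of the step and $y$ its *record*. For $j\in F$, we identify the occurrences of $\pi_j(y)$ with those of $\pi_j(e)$. These occurrences, and those of $w$, *survive* the step and keep their levels. The other occurrences of $y$ are *born* in the step and receive level $\ell$.

The choice of $\ell$ is the central device. The record depends only on occurrences above level $\ell$, and newly born occurrences are placed only in front of occurrences below level $\ell$ in their thread.

A *piece* of a history is the set of its occurrences with a given thread and level. We write $h_{>\ell}$ for the restriction of $h$ to levels above $\ell$.

**Lemma 4.3.** *Every history $h$ has the following properties.*

1. *Levels are non-increasing along each thread. Each nonempty piece of thread $j$ was born in a single step and is a suffix of $\pi_j(y)$, where $y$ is the record of that step.*
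2. *$|h_{>\ell}|<B_\ell$ for every $\ell$. In particular, $|h|<L$.*
3. *$h$ is live and maximal.*

*Moreover, a step from $h$ to $h'$ satisfies $ha\sqsubseteq eaw$ and $\mathrm{st}(h')=\mathrm{st}(eaw)$.*

*Proof.* We use induction on the number of steps.

A step leaves the threads in $F$ unchanged. A thread $j\notin F$ has $r_j<\ell$. It keeps only its occurrences in $w$, which have levels at most $r_j$, and gains the prefix $\pi_j(y)$ at level $\ell$. This proves (1).

A piece of level $z$ has length at most $kB_z$. Therefore $|h_{>\ell}|\le nk\sum_{z>\ell}B_z=B_\ell-1$, which is (2).

By (S1), $\mathrm{st}(yw)=\mathrm{st}(eaw)$, and $eaw$ is live by (S2). By (S3) it remains to show that $eaw$ is maximal. Suppose $eaw\sqsubseteq z$, and consider a pair of occurrences that the two words order differently.

- If both lie in $ew$, they are independent, since $ew\sim h$ is maximal.
- If both lie in $ea$, they are independent, since $ea$ is maximal.
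- Otherwise they are $a$ and some $g$ in $w$. Then $g$ may overtake $a$. Also $a$ may overtake $g$, because $ha\sqsubseteq eaw$.

Thus $eaw\sim z$. ∎

By (1), all occurrences of $\pi_F(e)$ in a step of level $\ell$ lie in $h_{>\ell}$.

### 4.2 Counting Histories

**Lemma 4.4.** *Two occurrences of different threads that survive a step have the same context before and after it. If they are dependent, they also keep their order.*

*Proof.* No occurrence in the thread of $a$ survives. So the two occurrences lie in other threads $j$ and $j'$, and $d_{jj'}(y)=d_{jj'}(ea)=d_{jj'}(e)$.

If both threads are in $F$, their projections are unchanged. If neither is, both occurrences lie in $w$, and their context is $d_{jj'}(e)$ plus an unchanged contribution from $w$. If only $j$ is in $F$, then $\pi_j(y)=\pi_j(e)$. Subtracting gives $d_{jj'}(\pi_{j'}(y))=d_{jj'}(\pi_{j'}(e))$, so the context is again unchanged.

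The claim about order follows from $h\sim ew$ and $\pi_F(y)\sim\pi_F(e)$. ∎

Call two histories, or two restrictions of histories, *alike* if they are equivalent under $\sim$ and corresponding occurrences have the same levels.

**Lemma 4.5.** *Let $N=\max(|G|,L)$. Up to likeness, there are at most $N^{n^{O(n)}}$ histories.*

*Proof.* Let $T_\ell$ be the number of restrictions $h_{>\ell}$, up to likeness, as $h$ ranges over all histories. Let $Y_\ell$ be the number of words that occur as records of successful steps of level greater than $\ell$. Then $Y_n=0$. We first claim that
$$T_\ell\le\big((Y_\ell+1)L\big)^{n^2}(2L)^{n^4}.\tag{2}$$

Fix a sequence of steps that produces $h$. Encode $h_{>\ell}$ by the following data.

- For each thread and each level above $\ell$, give the record of that piece and its current length, or mark the piece empty.
- For each pair of nonempty pieces in different threads, name one, $p$, that was born no earlier than the other, $q$. Let $h^*$ be the history just after the birth of $p$. Give the index of the last occurrence of $q$ within its thread in $h^*$.

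The number of possible codes is at most the right side of (2). By Lemma 4.3(1), a code determines the thread projections of $h_{>\ell}$ and their levels. It therefore determines which pairs of occurrences are dependent.

The code also determines the order of dependent pairs. Write $h^*=yw$, where $y$ is the record of $p$. Since $p$ is a suffix of a projection of $y$, the code locates each of its occurrences in $y$. The occurrences of $q$ are consecutive in their thread, so the code gives the thread index in $h^*$ of each of them. That index either locates the occurrence in $y$ or shows that it comes after $y$.

Hence the code determines the order in $h^*$ between $p$ and $q$. By Lemma 4.4, their dependent pairs have the same order in $h$. Lemma 3.2 now gives (2).

Next, the record of a step of level $\ell$ is determined by a state in $G$, the set $F$, and the class of $\pi_F(e)$. That class is obtained by restricting $h_{>\ell}$ to an initial segment of each thread in $F$. Therefore
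$$Y_{\ell-1}\le Y_\ell+|G|\,2^nL^n\,T_\ell .\tag{3}$$

Together, (2) and (3) give $Y_{\ell-1}+1\le(Y_\ell+1)^{n^2}N^{5n^4}$. Iterating from $\ell=n$ down to $\ell=1$ and applying (2) once more bounds $T_0$ as claimed. ∎

### 4.3 From Histories to a Reduction

The next lemma is the only place where the construction uses the competing reduction.

**Lemma 4.6.** *Let $R$ be a reduction with at most $k$ states. Let $h$ be a history and $ht\in P$ with $t\neq\epsilon$. Then some $a$ is free in $t$ after $h$ and has an exit $e$ such that $ea$ is a prefix of a trace of $R$. If $ha$ is live and $ea$ is a $G$-path, the corresponding step succeeds.*

*Proof.* Choose a maximal word above $ht$, and a trace $v\in R$ above that word. Then $v$ is maximal. Let $ea$ be the shortest prefix of $v$ that contains an occurrence outside $h$.

Restricting $ht\sqsubseteq v$ to the occurrences of $h$ gives $h\sqsubseteq ew'$ for some $w'$. Since $h$ is maximal, $e$ is a cut. The final $a$ is the first occurrence of its thread outside $h$, so $e$ contains all occurrences of that thread in $h$.

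In $v$, this $a$ precedes all of $h\setminus e$ and all other occurrences of $t$. By Lemma 3.2 it may overtake those that precede it in $ht$. Hence $a$ is free in $t$ after $h$, and $ha\sqsubseteq ea(h\setminus e)$. Finally, $ea$ is maximal because it is a prefix of $v$. So $e$ is an exit.

Now suppose that $ha$ is live and $ea$ is a $G$-path. The prefixes of $ea$ have at most $k$ distinct states. Any factor of length $k$ that contains no statement of $F$ therefore includes a cycle, which we may delete by (S1). Repeating this yields a $G$-path with the same final state and the same projection on $F$. Its length is less than
$$k\,(|\pi_F(e)|+1)\le k\,(|h_{>\ell}|+1)\le kB_\ell .$$
Since $\pi_F(ea)=\pi_F(e)$, the record exists and meets the length bound. ∎

We build a finite *history graph*, starting from $\epsilon$ and keeping one node for each likeness class encountered. At a node $h$, a statement $a$ is *preferred* in two cases.

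- If $ha$ is not live, we add an $a$-edge to a sink $\bot$.
- If some step on $a$ succeeds, we choose one and add an $a$-edge to the node for its result.

The node $h$ is *closed* if, for every nonempty $t$ with $ht\in P$, some preferred statement is free in $t$ after $h$.

If a word $x$ leads from $\epsilon$ to a node $h$, let $O(x)$ explore the statements preferred at $h$ before all others. Define $O$ arbitrarily elsewhere. Let $\Pi$ consist of $\mathit{false}$ and the assertions $\mathrm{post}(h)$ of the nodes.

**Lemma 4.7.** *Suppose every node is closed. If no node belongs to $P$, then $P{\downarrow}_{I,O}\subseteq\mathcal L(\Pi)$. If every live word is maximal, then every state of $P{\downarrow}_{I,O}$ is the state of a node.*

*Proof.* Suppose $x$ leads to $h$. By Lemma 4.3, (S2) and induction on $x$,
$$d(x)=d(h),\qquad x^{-1}P\subseteq h^{-1}P,\qquad \Pi\text{ derives }\mathrm{post}(h)\text{ after }x .$$

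Let $xbt\in P{\downarrow}_{I,O}$. Then $hbt\in P$, so some preferred $a$ is free in $bt$ after $h$. Since $d(x)=d(h)$, it is also free after $x$. If $b$ were not preferred, the trace would have been removed. Thus every retained trace follows the graph until it ends or reaches $\bot$.

If no node belongs to $P$, a retained trace cannot end at a node, so it takes an edge from some $h$ to $\bot$, labelled $b$. The word $hb$ is a prefix of a trace but is not live. Hence $\mathrm{post}(hb)=\mathit{false}$, and the trace belongs to $\mathcal L(\Pi)$.

If every live word is maximal, each step has $ha\sim eaw$. Induction then gives $\mathrm{st}(x)=\mathrm{st}(h)$, and an edge to $\bot$ is taken only when the prefix ceases to be live. ∎

*Proof of Theorem 4.1.* Let $G$ be the set of states of $R$. In Lemma 4.6, if $ha$ is live then so is $ea$ by (S2), and $ea$ is a $G$-path. So the statement $a$ is always preferred, and every node is closed.

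If $R$ has a forward proof, then by (S2) no trace of $P$ is live, so no node belongs to $P$. Both claims now follow from Lemmas 4.5 and 4.7, with $N=(nk+1)^n$. ∎

### 4.4 Proving the Contexts Sound

A C-reduction also requires a proof that its swaps are sound. For a channel relation, we say that an assertion $\nu_c$ is a *witness* for channel $c$ if:

- $\mathrm{post}(x)\subseteq\nu_c$ for every live $x$ with $d_c(x)\ge1$;
- every statement outside the receiving thread preserves $\nu_c$;
- $\{\nu_c\}\,\mathrm{indep}_{s,r}\,\{\mathit{false}\}$ is valid for all $s\in S_c$ and $r\in R_c$.

The intended witness for a FIFO channel is "$c$ is nonempty". In the first example of Section 2 it is $y\ge C$.

**Proposition 4.8.** *Let $I$ be a channel relation with witnesses, and let $\Pi'$ be $\Pi$ together with the witnesses. If every node is closed and none belongs to $P$, then $\mathcal L(\Pi')$ contains a C-reduction of $P$.*

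*Proof.* Let $I'(x)$ consist of $I_0$ and those sets $S_c\times R_c$ for which $d_c(x)\ge1$ and $\Pi'$ derives $\nu_c$ after $x$. Then $I'\subseteq I$ and $\mathrm{sound}(I')\subseteq\mathcal L(\Pi')$.

The proof of Lemma 4.7 uses freeness only after words $x$ that lead to a node $h$. Suppose a receive on $c$ overtakes a send on $c$ there. By (1), $d_c(h)=d_c(x)\ge1$. Hence $\Pi'$ derives $\nu_c$ after $x$, and the overtaken statements preserve it. The same removals are therefore available under $I'$. ∎

## 5 Relationship to Other Reduction Techniques

### 5.1 Reduced State Spaces and Atomic Blocks

Theorem 4.1 applies to explicit-state partial order reduction with no assertions at all.

**Corollary 5.1.** *Consider a deterministic transition system over $n$ threads, finite or infinite, with designated final states. Let $I$ be a static symmetric relation between statements of different threads. Suppose that for $(a,b)\in I$, the words $ab$ and $ba$ have the same effect, defined or not, from every state. If a subsystem with $k$ states contains an equivalent of every accepting run, then some sleep-set reduction of the accepting runs visits at most $(nk+1)^{c(n)}$ states.*

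*Proof.* Take the system as the control automaton, put $\mathrm{post}(\mathit{true},a)=\mathit{true}$, and apply Theorem 4.1(b). ∎

Section 6.1 of [7] shows that Lipton's reductions and sleep-set reductions are incomparable as sets of traces. Their forward proofs can nevertheless be compared.

**Corollary 5.2.** *Fix $n$, a sound static relation between different threads, and a safe program with $q$ control locations. Suppose the prefixes of some reduction, for example a Lipton reduction, have $m$ distinct strongest postconditions. Then a sleep-set reduction has a proof of size polynomial in $m\,q\,2^{O(|\Sigma|^2)}$. The exponential factor can be dropped if no live word contains a one-way pair as a factor.*

*Proof.* Apply Theorem 4.1(a) with the monitor of Section 3.4. Under the last condition every live word is maximal, so the monitor is trivial. ∎

The last condition holds, for instance, if each one-way pair is an acquisition of a lock followed by its release in another thread, and only the owner can release a lock.

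### 5.2 Existential Boundedness

In this subsection, as in [7, Section 6.2], statements only send or receive, and a valuation records the number $|c|$ of messages in each channel. A trace is *$\kappa$-bounded* if no prefix that is executable from empty channels leaves more than $\kappa$ messages in a channel.

In [7], a program is *existentially $\kappa$-bounded* if each trace is equivalent to a $\kappa$-bounded one. The equivalence comes from the largest sound contextual relation under which the program is upwards closed. The conjecture is that such a program has a sleep-set reduction with only $\kappa$-bounded traces, whose soundness constraints have a linear-arithmetic proof. We first prove this for channel relations.

**Theorem 5.3.** *Let $I$ be a channel relation and $\kappa\ge1$. Suppose every trace of $P$ lies below a $\kappa$-bounded trace. Then there are $I'\subseteq I$ and $O$ such that all traces of $P{\downarrow}_{I',O}$ are $\kappa$-bounded, and $\mathrm{sound}(I')$ is proved by the assertions $|c|\ge j$ for $1\le j\le\kappa$.*

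*Proof.* Define $I'$ as in Proposition 4.8, using these assertions and $\nu_c=(|c|\ge1)$. Let $O(x)$ explore last the sends on channels with $d_c(x)\ge\kappa$.

Suppose $xbt\in P$, where $xb$ is the shortest executable prefix that exceeds $\kappa$. Take a $\kappa$-bounded $v$ above $xbt$, and let $ea$ be its shortest prefix with an occurrence outside $x$. As in Lemma 4.6, $a$ is free in $bt$ after $x$, and $x\sqsubseteq ew'$ for some $w'$. Swaps preserve executability, so $e$ is executable.

If $a$ sends on $c$, then $e$ contains all sends on $c$ in $x$ and a subset of its receives. Hence $d_c(xa)\le d_c(ea)\le\kappa$. In every case, therefore, $a$ is explored before $b$.

Along $x$ all counts stay between $0$ and $\kappa$, so $|c|\ge1$ is derivable after $x$ whenever $d_c(x)\ge1$. Thus $a$ is free under $I'$ as well, and the trace is removed. ∎

**Theorem 5.4.** *There is a program with twelve traces that is existentially $1$-bounded in the sense of [7], but each of whose C-reductions retains a program trace that is not $1$-bounded.*

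*Proof.* Let $a,b,s,s'$ be sends on four different channels. Let $r$ and $r'$ receive on the channels of $s$ and $s'$. Put
$$P_1=\{bassr,\ abssr,\ asbsr,\ assbr,\ assrb,\ asrsb\}.$$
Obtain $P_2$ by exchanging $a$ with $b$ and replacing $s,r$ by $s',r'$. Let $P=P_1\cup P_2$.

Consecutive words in the list differ by one swap, which is sound in both directions in its context. For each swap, the two prefixes ending at the swapped pair have the same continuations in $P$. These sets are $\{ssr,s's'r'\}$, $\{sr\}$, $\{r\}$, $\{\epsilon\}$ and $\{b\}$. So every word of $P_1$ is equivalent to the $1$-bounded word $asrsb$, and symmetrically for $P_2$.

Suppose $O(\epsilon)$ explores $b$ before $a$. Removing $bassr$ requires moving a statement left over one that is explored later. By upwards closure, the result is another word of $P_1$. All those words begin with $a$, so $a$ would have to be explored before $b$ at $\epsilon$. Thus $bassr$ is retained, and it is not $1$-bounded. The other order retains $abs's'r'$. ∎

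This refutes the conjecture as stated, and also the theorem that precedes it in [7]. The proof there assumes that when two equivalent traces first differ, the next statement of each can be moved to that position in the other. Lemma 3.2 provides this property for counter relations, but arbitrary contexts lack it.

## 6 A Polynomial Refinement Algorithm

Theorem 4.1 uses the states of the competing reduction. We now discover them from failures of closedness. Computing $\mathrm{st}(xa)$ from $\mathrm{st}(x)$, inspecting a state, and comparing two states each count as one step. For symbolic assertions, these steps may involve solver calls.

For $k=1,2,4,\dots$, the algorithm sets $G=\{\mathrm{st}(\epsilon)\}$ and performs at most $k$ rounds of the following.

1. Build the history graph for $G$ and $k$.
2. If a node belongs to $P$, return it.
3. If every node is closed, return the C-reduction and proof of Proposition 4.8.
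4. Otherwise choose one node $h$ that is not closed. Add to $G$ the states $\mathrm{st}(e)$ and $\mathrm{st}(ea)$, other than $\bot$, for all cuts $e$ of $h$ and all $a\in\Sigma$.

**Theorem 6.1.** *Fix $n$. Let $P$ have a finite control automaton, let $I$ be a sound static relation or a channel relation with witnesses, and fix a commuting domain. Suppose the least number $k^*$ of states of any reduction is finite. Without being given $k^*$, the algorithm halts in a number of steps polynomial in $k^*$, $|\Sigma|$ and the size of the control automaton. It returns either a C-reduction with a safety proof, or a trace that the domain does not refute. For strongest postconditions, such a trace is feasible.*

*Proof.* Both outputs are correct, by Lemma 4.3(3) and Proposition 4.8.

*Progress.* Let $R$ have $k^*$ states, and suppose $k\ge k^*$. Let $t$ witness that $h$ is not closed, and take $a$ and $e$ from Lemma 4.6. Since $a$ is not preferred, $ha$ is live and $ea$ is not a $G$-path.

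All prefixes of $ea$ are live, and their states are states of $R$. Each is either a cut of $h$ or $ea$ itself. Step 4 therefore adds a new state of $R$. This can happen at most $k^*-1$ times, so the algorithm halts with $k<2k^*$.

*Size.* Every history has length less than $L=(nk+1)^n$, however large $G$ becomes. It has at most $L^n$ cuts up to $\sim$. Hence $|G|\le1+k(|\Sigma|+1)L^n$, and the graph has polynomial size by Lemma 4.5.

*Building the graph.* We enumerate cuts by their thread counts. Lemma 3.2 and the monitor give tests for cuts, exits and likeness. A record $\mathrm{rec}(s,F,z)$ is found by breadth-first search over pairs of a state in $G$ and a cut of $z$. A statement of $F$ must extend the current cut to another cut, and other statements leave it unchanged.

*Testing closedness.* Only the first statement of a thread in $t$ can be free. We enumerate the at most $(|\Sigma|+1)^n$ choices of these first statements. By (1), $h$ is not closed iff some nonempty $t\in h^{-1}P$ places, before each preferred first statement $a$, a statement $b$ with $(b,a)\notin I(h)$. This is a reachability query in the control automaton with two extra bits per thread. ∎

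## 7 Limits of the Simulation

### 7.1 The Number of Threads

**Theorem 7.1.** *For $m\ge n\ge2$, there is a safe $n$-thread program with a static symmetric relation such that, for strongest postconditions, some reduction has at most $n(n-1)m+2$ states, while every sleep-set reduction has at least $\lfloor m/n\rfloor^{n-1}$.*

*Proof.* An initial statement, which commutes with nothing, assumes that $n-1$ cells are empty. Each thread $i$ then executes one statement $\mathrm{put}(i,p,v)$, with $1\le p<n$ and $1\le v\le m$. It assumes that cell $p$ is empty and writes $(i,v)$ there. Puts of different threads commute. Every trace has two puts on the same cell, and moving them before the other puts gives the small reduction.

Fix $O$ and let $q=\lfloor m/n\rfloor$. After the initial statement, we choose puts in $n-1$ rounds. A statement is *skipped* in a round if $O$ explores it before the chosen one. A *candidate* is a put by an unused thread on an unused cell that has not yet been skipped. In each round, choose any of the first $q$ candidates.

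At most $(n-1)(q-1)$ candidates are skipped in total, so at least $q$ are available in every round. For the same reason, the remaining thread has a put on the cell filled last that was never skipped. Append that put. No put in the resulting trace was skipped earlier, so the trace is retained.

Two different sequences of choices give different sets of $n-1$ puts. Indeed, at their first difference, one of them skips the choice of the other and never uses it. The cell contents determine this set, so we obtain $q^{n-1}$ distinct states. ∎

The exponent in Theorem 4.1(b) is therefore at least $n-1$. Taking $m=2n$ gives an exponential gap when the number of threads is unbounded.

### 7.2 Arbitrary Floyd–Hoare Proofs

A general proof may weaken its assertions, keeping different facts along different interleavings. We adapt the classical undecidability argument for two-tape automata [8] to show that this prevents any simulation.

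**Theorem 7.2.** *There is a fixed finite set $\Pi_0$ of linear integer arithmetic assertions with the following property. Consider the regular two-thread programs over linear arithmetic that have a reduction contained in $\mathcal L(\Pi_0)$, for a sound static symmetric relation. No recursively enumerable set of safe programs contains all of them. In particular, one of them has no C-reduction with a linear-arithmetic proof.*

*Proof.* Take an instance $(\alpha_i,\beta_i)_i$ of Post's correspondence problem over $\{0,1\}$. To *append* a bit $b$ to a variable $x$ is to execute $x:=2x+b$.

The program first assumes $x=y=z=1$. Thread 1, one or more times, chooses $i$ and appends $\alpha_i$ to $x$ and $\beta_i$ to $y$, one bit per statement. Thread 2 appends arbitrary bits to $z$. Finally the program assumes $x=z\wedge y=z$. Appends of different threads commute, and the program is safe iff the instance has no solution.

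Define
$$E\equiv(x=z\ge1),\qquad D\equiv(x\ne z\wedge x<2z\wedge z<2x).$$
Let $\Pi_0$ contain $E$, $D$, their images under appending either bit to $x$, and the assertions $x>z\ge1$ and $z>x\ge1$. Add the same assertions with $y$ in place of $x$, together with $\mathit{true}$ and $\mathit{false}$.

Suppose the instance has no solution. In every trace, the bits appended to $z$ then differ from those appended to $x$ or from those appended to $y$. Assume the former, and reorder the trace so that appends to $x$ and $z$ alternate for as long as possible.

A pair of equal bits preserves $E$, and a pair of unequal bits leads from $E$ to $D$. Any pair preserves $D$. Surplus bits on one variable lead from $E$ or $D$ to the corresponding strict inequality and preserve it. Appends to $y$ affect none of these assertions. The final assumption is thus refuted.

So $\mathcal L(\Pi_0)$ contains a reduction whenever the program is safe. An enumerable set as in the theorem would let us enumerate the unsolvable instances, which is impossible. The last claim follows because, by Section 3.2, the programs with a linear-arithmetic proof of a C-reduction form an enumerable set of safe programs. ∎

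## 8 Related Work

### Reductions for Program Verification

The closest work is that of Farzan and Vandikas [6, 7], from which we take the program model and the classes of reductions. Their progress theorem assumes that a C-reduction has a proof and that interpolation supplies the assertions of that proof. Theorem 6.1 is restricted to forward proofs, but it competes with all reductions and needs no assumption on interpolation.

Farzan, Klumpp and Podelski [5] study reductions given by preference orders. Enea, Farzan and Klumpp [4] study the complexity of checking reductions specified by atomic blocks and rendezvous points. We know of no earlier bound on the proof size of sleep-set reductions in terms of arbitrary reductions.

### Partial Order Reduction

Sleep sets are due to Godefroid [10]. Our closedness condition is a contextual form of the source-set condition of Abdulla et al. [1]. Their optimality result concerns the number of explored executions, whereas ours concerns states and assertions.

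Herbreteau, Larroze-Jardiné and Walukiewicz [11] show that a stateful algorithm polynomially close to optimal cannot exist unless P = NP. In their problem the number of processes is part of the input, and a reduction only has to represent feasible runs. Corollary 5.1 shows that for a fixed number of threads, sleep sets are not an obstacle to near-optimal size. Theorem 6.1 is algorithmic, but its competitor must represent all control traces, as in [7].

### Techniques

Replacing part of an execution by another that reaches the same state is the idea behind cutoffs in unfoldings [14, 15]. The ingredients added here are replacements that preserve selected threads, and the level rule that bounds their dependencies. Adding all cuts of a counterexample resembles Angluin's addition of all its prefixes [2]. Theorem 7.1 adapts the familiar gap between certificates and decision trees for search problems [13].

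## 9 Conclusion and Future Work

For a fixed number of threads and counter contexts, sleep-set reductions match the forward proofs of all reductions up to a polynomial in the number of states. For static and channel commutativity, a verifier can find a matching reduction and proof with polynomial overhead.

Three questions remain. The optimal exponent for states lies between $n-1$ and $n^{O(n)}$, and our bound is too large to predict practical performance. We do not know whether the monitor factor for one-way commutativity is necessary. Finally, counter relations do not capture a semaphore whose commutativity depends on three or more threads, and Theorem 5.4 suggests that such contexts will need different methods.
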